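\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\DL}{\operatorname{DL}}
\newcommand{\tP}{\textup{\texttt{P}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\CP}[1]{\mathsf{C}_{#1}\mathsf{P}}
\newcommand{\G}[1]{\mathsf{G}_{#1}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\poly}{\mathrm{poly}}

\title{How Deep Must a Minimum Description Length Network Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
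Chatterjee and Sudijono showed that the interpolating ReLU network of minimum description length (MDL) generalizes on data produced by short programs. Their proof uses extremely deep networks: more than $N^6$ layers to recognize the primes up to $N$. We determine what happens when the number of hidden layers is limited to $d$, with the description length left unchanged. The functions with polynomial-length descriptions at depth $d$ are exactly those in $\mathsf{GapP}^{\CP{d}}/\poly$, so each layer corresponds to one level of the counting hierarchy. In particular, the MDL network with a \emph{single} hidden layer generalizes on every function computable in polynomial time, and also on satisfiability and the permanent. Two hidden layers give the rate $O((\ln N)/n)$ for primality from $n$ samples. Depth logarithmic in the running time suffices for every program in the language of Chatterjee and Sudijono, and one fixed depth suffices for all of them if and only if the counting hierarchy equals $\PSPACE$.
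\end{abstract}

\section{Introduction}

The ability of neural networks to represent algorithms is usually credited to depth, and proofs that networks can learn algorithmic data use a great deal of it. Chatterjee and Sudijono \cite{CS24} introduced a small programming language, whose programs they call \emph{simple neural programs} (SNPs), together with a description length for feedforward ReLU networks. They proved that the MDL network interpolating data from a short SNP has small test error. Their proof unrolls every loop into layers. This is affordable because their code lets a repeated string be written once, followed by a repetition count.

We ask what remains of this theorem if the minimization is restricted to networks with $d$ hidden layers. One might expect very little. Repetition is the only compression that the code offers, it was included in order to compress repeated layers, and a shallow network has no layers to repeat. We show that repetition \emph{inside} a weight matrix is in fact a general way of computing, and we identify its power at every fixed depth.

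\subsection{Main Results}

Write $[N]=\{1,\dots,N\}$. For $f:[N]\to\Z$, let $\DL_d(f)$ be the least description length, in the sense of \cite{CS24}, of a network with at most $d$ hidden layers that agrees with $f$ on $[N]$. Given $n$ i.i.d.\ points from a distribution $\mu$ on $[N]$, labelled by $f$, let $\widehat f_d$ have least description length among the interpolating networks with at most $d$ hidden layers. Our first result is that depth is unnecessary for data computed by small circuits.

\begin{theorem}[Cor.~\ref{cor:circuit} and Lemma~\ref{lem:occam}, simplified]
If $f$ is computed by a Boolean circuit of size $S$ and any depth, then $\DL_1(f)=O(S^2\ln S)$. Consequently, for every $\mu$ and a new point $x\sim\mu$,
\[
\mathbb P\big(\widehat f_1(x)\neq f(x)\big)=O\Big(\frac{S^2\ln S}{n}\Big).
\]
\end{theorem}

One hidden layer can do much more than this. The counting hierarchy $\CH$ is the union of the classes $\CP0=\mathsf P$ and $\CP{j+1}=\mathsf{PP}^{\CP j}$. The class $\G j=\mathsf{GapP}^{\CP j}$ consists of exponentially long sums whose terms can be computed in polynomial time with an oracle in $\CP j$. Our main theorem is an exact characterization.

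\begin{theorem}[Thm.~\ref{thm:main}, simplified]\label{thm:main-simple}
Fix $d\ge1$, and let $f_k:[2^k]\to\Z$, $k\ge1$, be functions whose values have polynomially many bits. Then $\DL_d(f_k)$ is bounded by a polynomial in $k$ if and only if $(f_k)\in\G d/\poly$.
\end{theorem}

It follows that every additional layer gives a superpolynomial saving on some target, unless $\CH$ collapses (Corollary~\ref{cor:hierarchy}). There is a matching statistical statement. It is exact for the \emph{MDL classifier}, which fits and predicts binary labels through the sign of its output.

\begin{theorem}[Thm.~\ref{thm:learn}, simplified]
The MDL classifier with at most $d$ hidden layers learns a family of binary functions from polynomially many samples, under every input distribution, if and only if the family lies in $\CP{d+1}/\poly$.
\end{theorem}

We then return to programs. If an SNP $\tP$ has $L$ statements and $V$ variables, and its values are bounded by $B$, put $|\tP|=L+V+\lceil\log_2B\rceil$. The error bound $O(L^3V^2(\ln B)/n)$ of \cite{CS24} has the form $|\tP|^{O(1)}/n$.

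\begin{theorem}[Thms.~\ref{thm:tradeoff} and \ref{thm:pspace}, simplified]
If $\tP$ runs for at most $T$ steps, then $\widehat f_d$ has expected error $|\tP|^{O(1)}/n$ as soon as $d\ge\log_2T$. There is a single $d$ for which such a bound holds for all SNPs if and only if $\CH=\PSPACE$.
\end{theorem}

We also convert networks of polynomial depth back into short SNPs (Proposition~\ref{prop:back}); the conversion in \cite{CS24} goes in one direction only.

As an illustration, consider the primes. The program of \cite{CS24} has three nested loops, each unrolled $N^2+1$ times. We show that the indicator of the primes in $[N]$ has $\DL_d=\Theta(\ln N)$ for every fixed $d\ge2$. Hence $\widehat f_2$ has error $O((\ln N)/n)$, the rate obtained in \cite{CS24} with unrestricted depth. With one hidden layer the error is at most $(\ln N)^{2+o(1)}/n$.

The construction rests on one observation. When a matrix is written row by row, a repeated block whose length is slightly off a multiple of the row length drifts across the columns. Under nested repetition, the drift can be made any prescribed affine function of the repetition indices. If the previous layer vanishes outside a sparse set of addresses, then only entries with zero drift contribute. A matrix with a short description can therefore test a linear equation, and one linear equation can verify a whole circuit. Section~\ref{sec:towers} carries this out. The converse, in Section~\ref{sec:char}, has to cope with the fact that a short description can specify weights with exponentially many digits.

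\subsection{Related Work}

\paragraph{Description Lengths for Neural Networks}
The description length and the SNP language are those of \cite{CS24}. The passage from short descriptions to generalization is the Occam argument \cite{BEHW87,CS24}. Shaw et al.\ \cite{SCET25} and Mu\c{s}at \cite{Mus26} relate codes and norms of transformers to Kolmogorov complexity, and Kratsios, Zvigelsky and Hart \cite{KZH25} compile circuits into ReLU networks. In all of these constructions the number of layers or iterations grows with the running time or the circuit depth. Harel et al.\ \cite{HHV24} study minimal threshold networks of fixed depth, with data from a small shallow teacher. Manoj and Srebro \cite{MS23} study shortest programs, where there is no depth to restrict. We know of no earlier result on the description length of \cite{CS24} at bounded depth.

\paragraph{Depth Separation}
Shallow networks may need exponentially many neurons to imitate deeper ones \cite{ES16,Tel16}. Our networks are exponentially wide as well. What we show is that, for efficiently computable targets, this width costs only polynomially many symbols and samples. The lower bound in Section~\ref{sec:examples} counts linear pieces as in \cite{Tel16}.

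\paragraph{Computing with Compressed Strings}
Lohrey \cite{Loh06} encoded subset sum by the relative position of two grammar-compressed strings. Lifshits \cite{Lif07} used these strings to show that compressed Hamming distance is $\#\mathsf P$-complete; see also \cite{Loh11}, and \cite{ABBK20} for compressed linear algebra. Our drifting blocks are a form of Lohrey's idea. We need a version that uses only nested repetition, realizes an arbitrary circuit-computed matrix, and can be chained through ReLU layers without spending any extra layer.

\paragraph{Counting Classes and Threshold Circuits}
The counting hierarchy is due to Wagner \cite{Wag86}, its oracle description to Tor\'an \cite{Tor91}, and $\mathsf{GapP}$ to Fenner, Fortnow and Kurtz \cite{FFK94}. It is classical that $\CH$ corresponds to exponentially large threshold circuits of constant depth whose wiring is given by a polynomial-time algorithm \cite{PS88,AW90}. This is the closest antecedent of Theorem~\ref{thm:main-simple}. Our setting differs in that no algorithm is available to specify the wiring, while individual weights may be exponentially long.

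\section{Descriptions and Counting Classes}

We recall the definitions of \cite[Section 4]{CS24}. A network of \emph{depth} $d$, meaning one with $d$ hidden layers, is a map
\[
F=g_{d+1}\circ\sigma\circ g_d\circ\cdots\circ\sigma\circ g_1,
\qquad g_l(v)=W_lv+b_l,\qquad \sigma(t)=\max(t,0),
\]
with integer parameters and one output. It acts on an input vector in which one coordinate is the free variable $x$ and the others are fixed integers. Remark~\ref{rem:variants} treats several free variables, and networks without fixed coordinates.

The \emph{full string} of $F$ is a comma-separated list of entries. It begins with the input vector, where the symbol $\mathcal I$ marks the free coordinate. For each layer it continues with the symbol $\mathcal W$, the weights row by row, the symbol $\mathcal B$, and the biases. Integers are written in signed binary. A \emph{description} may abbreviate $j$ consecutive copies of a string $u$ by $(u)^{*j}$, with $j$ in binary, and abbreviations may be nested. The least length of a description of $F$ is $\DL(F)$. In the descriptions that we construct, each entry carries the comma before it, so an exponent is never followed by a digit. Since the alphabet is finite, at most $e^{cs}$ networks have $\DL(F)\le s$, for an absolute constant $c$.

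A function $g$ from strings to integers belongs to $\G j$ if
\[
g(u)=\sum_{z\in\{0,1\}^{r(|u|)}}\kappa(u,z),
\]
where $r$ is a polynomial and the integer $\kappa(u,z)$ is computable in polynomial time with an oracle in $\CP j$. We use the following standard facts \cite{FFK94,AB09}.
\begin{itemize}
\item $\G j$ is closed under polynomial-time substitutions, exponentially long sums, and products of two functions.
\item The languages in $\CP{j+1}$ are exactly the sets $\{u:g(u)>0\}$ with $g\in\G j$. By binary search, every $g\in\G j$ can be evaluated in polynomial time with an oracle in $\CP{j+1}$.
\item $\mathsf{NP}^{\CP j}\subseteq\CP{j+1}\subseteq\PSPACE$.
\end{itemize}
A \emph{family} is a sequence $f=(f_k)$ of functions $f_k:[2^k]\to\Z$ whose values have $\poly(k)$ bits. It lies in $\G j/\poly$ if $f_k(x)=g(a_k,x)$ for some $g\in\G j$ and some \emph{advice} strings $a_k$ of polynomial length. For $\{0,1\}$-valued families, $\CP j/\poly$ is defined in the same way. Functions of binary strings are regarded as families by identifying $u$ with the integer whose binary expansion is $1u$. Throughout, $N\ge2$. The size $S\ge2$ of a Boolean circuit counts its inputs, its outputs and its gates of fan-in two.

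\section{Encoding Towers of Sums by Shallow Networks}\label{sec:towers}

All of our networks come from the following intermediate object.

\begin{definition}
A \emph{tower} of height $d\ge1$ consists of finite sets $Y_0,\dots,Y_d$, a one-point set $Y_{d+1}=\{*\}$, and kernels $\kappa_l:Y_l\times Y_{l-1}\to\Z$ for $1\le l\le d+1$. On input $x$, put $h_0\equiv1$ and
\[
p_l(y)=\sum_{z\in Y_{l-1}}\kappa_l(y,z)h_{l-1}(z),
\qquad
h_l(y)=\begin{cases}\one{p_1(y)=x},& l=1,\\ \one{p_l(y)=1},&2\le l\le d.\end{cases}
\]
The output of the tower is $p_{d+1}(*)$.

For $m\ge1$ and $Q\ge2$, the tower is \emph{$(m,Q)$-linear} if the following hold. Each of $Y_0,\dots,Y_d$ is a box $\prod_{i=1}^m\{0,\dots,w_i-1\}$ with $1\le w_i\le Q$ and $w_1\le2$. Each kernel has the form
\[
\kappa_l(y,z)=(-1)^{z_1}\one{(y,z)\text{ solves }\mathcal E_l},
\]
where $\mathcal E_l$ is a system of at most $m$ affine equations whose coefficients and constant terms are integers of absolute value at most $Q$.
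\end{definition}

\subsection{Linear towers}

We first record which lists nested repetition describes cheaply. Positions in a list, and rows and columns of a matrix, are numbered from $0$.

\begin{lemma}\label{lem:prog}
Let $w_1,\dots,w_r$ and $t_1,\dots,t_r$ be positive integers with $w_1\le2$. Let $t_0\ge0$ and $\Lambda\ge2$ be integers, put $t_{r+1}=\Lambda-t_0$, and suppose that
\begin{equation}\label{eq:nest}
t_{i+1}\ge w_it_i\qquad(1\le i\le r).
\end{equation}
Then the numbers $t_0+\sum_iz_it_i$, with $0\le z_i<w_i$, are distinct elements of $\{0,\dots,\Lambda-1\}$. The list of length $\Lambda$ with $1$ in these positions and $0$ elsewhere has a description of length $O(r\ln\Lambda)$. So does the list with $(-1)^{z_1}$ in these positions. Both claims remain true if each of the values $0,1,-1$ is replaced throughout by a block of at most three integers from $\{0,\pm1,\pm2\}$.
\end{lemma}

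\begin{proof}
Using powers for repetition, define
\[
u_0=1\,0^{t_1-1},\qquad u_i=(u_{i-1})^{w_i}\,0^{t_{i+1}-w_it_i},
\]
and omit empty factors. By induction, $u_i$ has length $t_{i+1}$, and its ones occupy the distinct positions $\sum_{j\le i}z_jt_j$. The first list is $0^{t_0}u_r$. For the second list, when $w_1=2$, write out the two copies of $u_0$ and negate the second one. Since $u_{i-1}$ is written only once inside $u_i$ for $i\ge2$, the whole expression has $O(r)$ entries and $O(r)$ exponents, each at most $\Lambda$. Replacing its entries by blocks adds $O(r)$ symbols.
\end{proof}

\begin{proposition}\label{prop:linear}
The output of an $(m,Q)$-linear tower of height $d$ is computed, at every integer $x$, by a network $F$ of depth $d$ with parameters in $\{0,\pm1,\pm2\}$ and
\[
\DL(F)=O\big(d\,m^2\ln(mQ)\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: one equation per level.} Write $\mathcal E_l$ as $\lambda_{l,1}=\dots=\lambda_{l,m}=0$. On the boxes, each affine form $\lambda_{l,i}$ has absolute value at most $E=3mQ^2$. Put
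\[
\lambda_l=\sum_{i=1}^m(E+1)^{i-1}\lambda_{l,i},\qquad H=(E+1)^m.
\]
The coefficients of $\lambda_l$, and its values on the boxes, are at most $H$ in absolute value. Moreover $\lambda_l(y,z)=0$ exactly when $(y,z)$ solves $\mathcal E_l$, because the first nonzero $\lambda_{l,i}(y,z)$ cannot be divisible by $E+1$.

\emph{Step 2: addresses.} Put $K=2H$, $R=4Q$ and $M=KR^m$. Give a point $y$ of any of the boxes the \emph{address}
\[
\alpha(y)=K\Big(1+\sum_{i=1}^my_iR^{i-1}\Big).
\]
The addresses of a box are distinct multiples of $K$ in $[K,M/2]$. By Lemma~\ref{lem:prog}, the indicator $c^{(l)}\in\{0,1\}^M$ of $\alpha(Y_l)$ has a description of length $O(m\ln M)$.

\emph{Step 3: the drifting matrices.} For $1\le l\le d$, let $A_l$ be the $3M\times M$ matrix that has the entry $(-1)^{z_1}$ in
\[
\text{row }\ 3\alpha(y)+e,\qquad\text{column }\ \alpha(z)+\lambda_l(y,z),
\]
for \emph{every} $y\in Y_l$, $e\in\{0,1,2\}$ and $z\in Y_{l-1}$, and zeros elsewhere. The column index lies in $[K-H,M/2+H]$, so it is in range. When the matrix is written row by row, this entry has position
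\[
(3\alpha(y)+e)M+\alpha(z)+\lambda_l(y,z).
\]
This is an affine function of $(z_1,\dots,z_m,e,y_1,\dots,y_m)$, with coefficients
\[
t(z_i)=KR^{i-1}+\delta_i,\qquad t(e)=M,\qquad t(y_i)=3MKR^{i-1}+\delta_i',
\]
where $|\delta_i|,|\delta_i'|\le K/2$. Each coefficient thus lies between $1/2$ and $3/2$ times its main term. Since $R=4Q$ and $K\ge2$, we get
\[
t(z_{i+1})\ge Q\,t(z_i),\quad t(e)\ge Q\,t(z_m),\quad t(y_1)\ge3\,t(e),\quad t(y_{i+1})\ge Q\,t(y_i).
\]
The constant term satisfies $0\le t_0\le4KM\le M^2/2$, and $Q\,t(y_m)\le9M^2/8$. So \eqref{eq:nest} holds with $\Lambda=3M^2$. Lemma~\ref{lem:prog} shows that the positions are distinct, so that $A_l$ is well defined, and that $A_l$ has a description of length $O(m\ln M)$.

Let $A_{d+1}$ be the single row of length $M$ with $(-1)^{z_1}$ in column $\alpha(z)+\lambda_{d+1}(*,z)$. The lemma applies to it too, since now $t_0+Q\,t(z_m)\le2K+3M/8\le M$.

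Suppose that $v\in\Z^M$ vanishes outside $\alpha(Y_{l-1})$. Since $|\lambda_l|<K$, the number $\alpha(z)+\lambda_l(y,z)$ is a multiple of $K$ only when $\lambda_l(y,z)=0$. Therefore
\begin{equation}\label{eq:mult}
(A_lv)_{3\alpha(y)+e}=\sum_{z\in Y_{l-1}}\kappa_l(y,z)\,v_{\alpha(z)},
\end{equation}
and likewise for the single entry of $A_{d+1}v$.

\emph{Step 4: the network.} The input vector is
\[
\big(x,\ c^{(0)}_0,\ 0,\ c^{(0)}_1,\ 0,\ c^{(0)}_2,\ \dots,\ 0,\ c^{(0)}_{M-1}\big).
\]
The parameters are obtained by replacing entries with horizontal blocks as follows, and $b_{d+1}=0$.
\[
\begin{array}{lll}
W_1 & \text{from } A_1: & \eta\mapsto(-1,\eta),\\
W_l\quad(2\le l\le d+1) & \text{from } A_l: & \eta\mapsto(\eta,-2\eta,\eta),\\
b_1 & \text{from } c^{(1)}: & 1\mapsto(1,0,-1),\quad 0\mapsto(0,0,0),\\
b_l\quad(2\le l\le d) & \text{from } c^{(l)}: & 1\mapsto(0,-1,-2),\quad 0\mapsto(0,0,0).
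\end{array}
\]
Lemma~\ref{lem:prog} covers all of these lists. With $t_0=K-1$, it also covers the input vector after its first two entries. Hence $\DL(F)=O(dm\ln M)$, and $\ln M=O(m\ln(mQ))$.

It remains to check the output. Let $o^{(l)}\in\Z^{3M}$ be the output of hidden layer $l$, and put
\[
v^{(0)}=c^{(0)},\qquad v^{(l)}_r=o^{(l)}_{3r}-2o^{(l)}_{3r+1}+o^{(l)}_{3r+2}.
\]
Before the bias is added, layer $1$ receives $A_1v^{(0)}$ with $x$ subtracted from each coordinate, and layer $l\ge2$ receives $A_lv^{(l-1)}$. We claim that $v^{(l)}$ equals $h_l(y)$ at $\alpha(y)$ and vanishes outside $\alpha(Y_l)$. This holds for $l=0$. For $l\ge1$, the rows $3r,3r+1,3r+2$ of $W_l$ are equal. If $r\notin\alpha(Y_l)$, their biases are equal too, so $v^{(l)}_r=0$. If $r=\alpha(y)$, then by \eqref{eq:mult} and induction the three pre-activations are $t+1,t,t-1$, where $t=p_1(y)-x$ for $l=1$ and $t=p_l(y)-1$ otherwise. The claim now follows from the identity
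\begin{equation}\label{eq:hat}
\sigma(t+1)-2\sigma(t)+\sigma(t-1)=\one{t=0}\qquad(t\in\Z),
\end{equation}
which is also the equality test of \cite{CS24}. One more use of \eqref{eq:mult} gives $F(x)=p_{d+1}(*)$.
\end{proof}

\subsection{Towers given by circuits}

\begin{proposition}\label{prop:circuit}
Suppose that each set $Y_l$ in a tower of height $d$ is a Boolean cube, and that each kernel is computed, as a sign bit and a binary magnitude, by a circuit of size at most $S$. Then the output of the tower is computed by a network of depth $d$ and description length $O(dS^2\ln S)$.
\end{proposition}

\begin{proof}
We construct an $(O(S),2)$-linear tower with the same output. For $\epsilon\in\{0,1\}$ and an $S$-bit integer $t\ge0$, let $C_l(y,z,\epsilon,t)$ be $1$ if $\epsilon$ is the sign bit of $\kappa_l(y,z)$ and $t<|\kappa_l(y,z)|$, and $0$ otherwise. Then
\[
\kappa_l(y,z)=\sum_{\epsilon,t}(-1)^\epsilon C_l(y,z,\epsilon,t),
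\]
and $C_l$ has a circuit of $O(S)$ NAND gates. For a gate with input bits $\beta,\beta'$, introduce a bit $\gamma$ for its value, an auxiliary bit $\gamma'$, and the equation
\[
\beta+\beta'+2\gamma-\gamma'=2.
\]
Given $\beta,\beta'$, this has exactly one solution in bits, and in that solution $\gamma=1-\beta\beta'$. Add the equation saying that the last gate has value $1$. Let $w$ denote all the new bits. For fixed $(y,z,\epsilon,t)$, the number of solutions $w$ is $C_l(y,z,\epsilon,t)$.

Now replace $Y_{l-1}$ by the cube of all $(\epsilon,z,t,w)$, for each $l$, padding with coordinates of side length $1$. Take the equations above as $\mathcal E_l$. They involve a point of the enlarged $Y_l$ only through its original part $y$. By induction on $l$, the new $p_l$ and $h_l$ depend only on $y$ and agree with the old ones. Apply Proposition~\ref{prop:linear}.
\end{proof}

When using Proposition~\ref{prop:circuit}, we round $N$ up to a power of two and identify $[N]$ with a cube.

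\begin{corollary}\label{cor:circuit}
If $f:[N]\to\Z$ is computed from the binary digits of $x$ by a circuit of size $S$, then $\DL_1(f)=O(S^2\ln S)$.
\end{corollary}

\begin{proof}
Let $Y_0$ be a point and $Y_1=[N]$. Take $\kappa_1(y,\cdot)=y$ and $\kappa_2(*,y)=f(y)$.
\end{proof}

\section{Description Length at Fixed Depth}\label{sec:char}

\subsection{From the counting hierarchy to networks}

The next lemma is a version of the standard way to remove an oracle from a counting class; compare \cite{Tor91}.

\begin{lemma}\label{lem:normal}
Let $j\ge1$ and $g\in\G j$. There are $g'\in\G{j-1}$, a polynomial $r$, and a function $\kappa$ computable in polynomial time without an oracle, such that
\[
g(u)=\sum_{z\in\{0,1\}^{r(|u|)}}\kappa(u,z)\,\one{g'(u,z)=1}.
\]
\end{lemma}

\begin{proof}
Write $g(u)=\sum_y\kappa_0(u,y)$, where $\kappa_0$ is computed with the oracle $\{q:\gamma(q)>0\}$ for some $\gamma\in\G{j-1}$. We may assume that, whatever answers it receives, the machine runs in polynomial time and makes exactly $J=J(|u|)$ queries. Let $z=(y,v_1,\dots,v_J)$. Here the $v_i$ are integers in two's complement, of a fixed polynomial length that can hold the value of $\gamma$ at any possible query. Run the machine on $(u,y)$, answering its $i$th query $q_i$ with $\one{v_i>0}$, and let $\kappa(u,z)$ be its output. Put
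\[
g'(u,z)=1+\sum_{i=1}^J\big(\gamma(q_i)-v_i\big)^2.
\]
This function lies in $\G{j-1}$. Since $q_i$ depends only on $u,y,v_1,\dots,v_{i-1}$, for each $y$ exactly one choice of $(v_1,\dots,v_J)$ gives $g'=1$. For that choice, $\kappa(u,z)=\kappa_0(u,y)$.
\end{proof}

\begin{proposition}\label{prop:up}
Let $d\ge1$ and $g\in\G d$. For every string $a$ and every $N$, the function $g(a,\cdot)$ on $[N]$ has $\DL_d\le\poly(|a|+\ln N)$, where the polynomial depends only on $g$.
\end{proposition}

\begin{proof}
Write all elements of $[N]$ with the same number of digits, and suppress $a$ from the notation. Applying Lemma~\ref{lem:normal} $d$ times gives functions $g_j\in\G j$, with $g_d=g$, and polynomial-time functions $\kappa^{(j)}$ such that
\[
g_j(x',z_d,\dots,z_{j+1})=\sum_{z_j}\kappa^{(j)}(x',z_d,\dots,z_j)\,\one{g_{j-1}(x',z_d,\dots,z_j)=1}
\]
for $1\le j\le d$. For $1\le l\le d$, let $Y_l$ be the set of tuples $y=(x',z_d,\dots,z_l)$ with $x'\in[N]$.

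Since $g_0\in\G0$, we can choose a cube $Y_0$ and a polynomial-time kernel $\kappa_1$ with
\[
p_1(y)=x'+N\big(g_0(y)-1\big).
\]
For $x\in[N]$ we have $|x-x'|<N$, so $p_1(y)=x$ exactly when $x'=x$ and $g_0(y)=1$. For $2\le l\le d+1$, let $\kappa_l(y,y')$ be $\kappa^{(l-1)}(y')$ if $y'$ extends $y$, and $0$ otherwise; every tuple extends $*$. By induction,
\[
h_l(y)=\one{x'=x}\,\one{g_{l-1}(y)=1}\qquad(1\le l\le d).
\]
Indeed, for $l<d$ this formula gives $p_{l+1}(y)=\one{x'=x}\,g_l(y)$, and hence the formula for $l+1$. The output is $\sum_{x'}\one{x'=x}\,g_d(x')=g(x)$. All kernels have circuits of polynomial size, with $a$ wired in, so Proposition~\ref{prop:circuit} applies.
\end{proof}

\subsection{From networks to the counting hierarchy}

A repetition may begin or end in the middle of a number. It may also create numbers with exponentially many digits. However, it cannot create many different numbers.

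\begin{lemma}\label{lem:read}
If $\DL(F)\le s$, then the full string of $F$ has length at most $2^s$. Its list of entries is generated by $O(s)$ acyclic rules of the forms $X\to X'X''$ and $X\to(X')^j$, with $j\le2^s$, starting from $O(s)$ \emph{names}, each of which stands for one integer or marker. Given the rules, the name in any specified position of the list can be found in polynomial time.
\end{lemma}

\begin{proof}
The length bound follows by induction on the description: $2^a+2^b\le2^{a+b}$ for $a,b\ge1$, and an exponent with $b$ digits is less than $2^b$.

Add a comma at each end of the description, and delete any repetition with exponent zero. For a string $u$ containing a comma, let $\mathrm{in}(u)$ be the possibly empty list of entries between its first and last commas. If $u$ and $v$ both contain commas, then $\mathrm{in}(uv)$ consists of $\mathrm{in}(u)$, one entry formed at the junction, and $\mathrm{in}(v)$. If only one of them does, its list is unchanged. The list $\mathrm{in}(u^j)$ consists of $\mathrm{in}(u)$ followed by $j-1$ copies of a single block, namely one junction entry and $\mathrm{in}(u)$. Each of the $O(s)$ operations in the description therefore needs $O(1)$ rules and at most one new name. To locate a position, compute the length generated by each rule and descend through the rules.
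\end{proof}

Doing arithmetic with the long integers would cost additional levels of the hierarchy. We avoid this by replacing their products with short surrogates that give the same activation pattern. Write $[t]_U=\max(-U,\min(U,t))$.

\begin{proposition}\label{prop:down}
For each $d\ge1$ there is $g\in\G d$ with the following property. Let $F$ have depth at most $d$ and $\DL(F)\le s$, and let $N$ and $U\ge1$ be integers. Then there is a string $a$ of length $\poly(s+\ln N+\ln U)$ such that
\[
[g(a,x)]_U=[F(x)]_U\qquad\text{for all }x\in[N].
\]
The polynomial depends only on $d$.
\end{proposition}

\begin{proof}
\emph{Expansion over paths.} Regard the input vector as layer $0$. A \emph{path} to a node $\nu$ of layer $l\ge1$ is a sequence of nodes $\nu_j,\nu_{j+1},\dots,\nu_l=\nu$ in consecutive layers, with $0\le j\le l$. Its \emph{value} is the product of the weights along it, multiplied by the input coordinate $\nu_0$ if $j=0$ and by the bias of $\nu_j$ if $j\ge1$. Call the path \emph{open} at $x$ if all its hidden nodes other than $\nu$ have positive pre-activation. By induction on $l$, the pre-activation of $\nu$ is the sum of the values of the open paths to $\nu$.

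The \emph{type} of a path is the multiset of names of the factors in its value, omitting the factor $x$ if it is present. A type has at most $d+2$ elements, so the number $D$ of types is $O(s)^{d+2}$. Let $\xi^*_\tau$ be the product of the integers named in the type $\tau$. Let $\Gamma_\tau(x,\nu)$ count the open paths to $\nu$ of type $\tau$, where a path from the free coordinate is counted $x$ times. Then the pre-activation of $\nu$ is $\langle\Gamma(x,\nu),\xi^*\rangle$. There are at most $2^s$ nodes, so
\[
0\le\Gamma_\tau(x,\nu)\le N\,2^{(s+1)(d+2)}.
\]

\emph{Short surrogates.} Consider the following linear constraints on an unknown $\xi\in\Z^D$, for all $x\in[N]$. For each hidden node $\nu$, require $\langle\Gamma(x,\nu),\xi\rangle\ge1$ if $\nu$ has positive pre-activation at $x$, and $\langle\Gamma(x,\nu),\xi\rangle\le0$ otherwise. For the output node, require $[\langle\Gamma(x,\nu),\xi\rangle]_U=[F(x)]_U$, which amounts to one or two linear inequalities with right-hand side in $[-U,U]$. The vector $\xi^*$ satisfies all the constraints.

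We use the following theorem; see \cite{GS78} and \cite[Theorem 17.1]{Sch86}. If an integer system $A\xi\le b$ in $D$ unknowns has an integer solution, then it has one with $\|\xi\|_\infty\le(D+1)\Delta$, where $\Delta$ is the largest absolute value of a subdeterminant of $[A\ b]$. These subdeterminants have order at most $D+1$, however many constraints there are. In our case
\[
\ln\Delta=O\big(D(\ln D+ds+\ln N+\ln U)\big).
\]
So there is a solution $\xi$ of polynomial bit length. Let $a$ consist of $\xi$, the rules of Lemma~\ref{lem:read}, the widths of the layers, and the position of the free coordinate. The type of a path can be computed from $a$ in polynomial time.

\emph{Counting.} For a node $\nu$ of layer $l\ge1$, define recursively
\[
q_l(a,x,\nu)=\sum_{\text{paths $\pi$ to }\nu}x_\pi\;\xi_{\mathrm{type}(\pi)}\prod_{\nu_i\in\pi,\ 1\le i<l}\one{q_i(a,x,\nu_i)>0},
\]
where $x_\pi$ is $x$ if $\pi$ starts at the free coordinate, and $1$ otherwise. Set $q_l=0$ on malformed arguments. The product is empty for $l=1$, so $q_1\in\G0$. If $q_i\in\G{i-1}$ for all $i<l$, then the tests in the product lie in $\CP{l-1}$, and so $q_l\in\G{l-1}$.

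For the string $a$ above, we claim that $q_l(a,x,\nu)=\langle\Gamma(x,\nu),\xi\rangle$ for $x\in[N]$. If this holds below layer $l$, then the constraints on $\xi$ show that the product is the indicator that $\pi$ is open, so it holds at layer $l$. Let $g(a,x)$ be the value of $q_l$ at the output node. That node lies in a layer $l\le d+1$, so $g\in\G d$. The output constraints give the conclusion.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and let $f$ be a family. Then $\DL_d(f_k)\le\poly(k)$ if and only if $f\in\G d/\poly$.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:up}. For the other, apply Proposition~\ref{prop:down} with $N=2^k$ and $U=1+\max|f_k|$.
\end{proof}

\begin{corollary}\label{cor:hierarchy}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\CH\ne\CP j$ for every $j$.
\item[(ii)] For every $d\ge1$, there is a family for which $\DL_{d+1}$ is polynomially bounded and $\DL_d$ is not.
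\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, (ii) fails exactly when $\G{d+1}/\poly=\G d/\poly$ for some $d\ge1$. This equality holds if $\CH=\CP d$. Conversely, it implies $\CH=\CP{d+3}$ by Lemma~\ref{lem:KL}(b).
\end{proof}

\begin{remark}[Variants of the model]\label{rem:variants}
(a) If fixed input coordinates are forbidden, everything shifts by one layer. The input vector in Proposition~\ref{prop:linear} is nonnegative for $x\in[N]$, so an extra hidden layer with weights $(1,0,\dots,0)^\top$ can produce it from its biases. Conversely, without fixed coordinates the sum defining $q_1$ has two terms, so $q_1$ is computable in polynomial time and $q_l\in\G{l-2}$ for $l\ge2$. In this model, depth $d+1$ gives exactly $\G d/\poly$, for each $d\ge1$.

(b) The constructions extend to inputs in $[N]^I$. In Step 4, put $I$ coordinates before each $c^{(0)}_r$, the first $I$ of these free and all the others zero, and use $\eta\mapsto(-1,-N,\dots,-N^{I-1},\eta)$ for $W_1$. The tower then receives $\sum_iN^{i-1}x_i$, which determines the input. This adds $O(mI^2\ln N)$ symbols.

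(c) The constructions also work with the threshold activation $\one{t>0}$: replace $(\eta,-2\eta,\eta)$ by $(\eta,-\eta,0)$. Together with Theorem~\ref{thm:tradeoff}, this confirms, up to the choice of polynomial, the expectation in \cite{CS24} that SNPs have short threshold networks.
\end{remark}

\section{When Shallow Networks Generalize}

Besides the interpolator $\widehat f_d$, we consider the \emph{MDL classifier} for labels in $\{0,1\}$. It chooses a network $F$ of least description length among those of depth at most $d$ for which $\one{F>0}$ fits the sample, and it predicts $\one{F(x)>0}$. Both rules may break ties in any way. The \emph{error} of a rule is the $\mu$-probability that its prediction differs from the label. We begin with the usual Occam bound \cite{BEHW87,CS24}.

\begin{lemma}\label{lem:occam}
Suppose that $\DL_d(f)\le s$. With probability at least $1-\delta$, the error of $\widehat f_d$ is at most $(cs+\ln(1/\delta))/n$. Its expected error is at most $(cs+1)/n$. The same bounds hold for the MDL classifier if $f=\one{F>0}$ on $[N]$ for some $F$ of depth at most $d$ with $\DL(F)\le s$.
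\end{lemma}

\begin{proof}
The chosen network has description length at most $s$. A fixed network with error greater than $\varepsilon$ fits the sample with probability at most $e^{-n\varepsilon}$. So the error of the rule exceeds $\varepsilon$ with probability at most $\min(1,e^{cs-n\varepsilon})$. This gives the first bound, and integrating over $\varepsilon$ gives the second.
\end{proof}

Say that a rule \emph{learns} a family $f$ if there is a polynomial $n(k)$ such that, for every $k$ and every distribution $\mu$ on $[2^k]$, its expected error from $n(k)$ samples is at most $1/3$.

\begin{theorem}\label{thm:learn}
Let $d\ge1$ and let $f$ be a family.
\begin{enumerate}
\item[(a)] If $f\in\G d/\poly$, then $\widehat f_d$ has expected error at most $\poly(k)/n$, uniformly in $\mu$.
\item[(b)] If $f$ is $\{0,1\}$-valued and $f\in\CP{d+1}/\poly$, the same holds for the MDL classifier of depth at most $d$.
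\item[(c)] If $f$ is $\{0,1\}$-valued and either rule learns $f$, then $f\in\CP{d+1}/\poly$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Proposition~\ref{prop:up} and Lemma~\ref{lem:occam}. For (b), write $f_k(x)=\one{g(a_k,x)>0}$ with $g\in\G d$.

For (c) we use the minimax argument behind boosting \cite{FS96}. Any sample of size $n(k)$ is fitted, in both senses, by the sum of $\one{x=x_i}$ over its distinct points $x_i$ with label $1$. By \eqref{eq:hat}, this is a network of depth one and description length at most $s=O(k\,n(k))$. So both rules always choose from the finite set $\mathcal F$ of networks with depth at most $d$ and description length at most $s$. Note that $F(x)=f_k(x)$ implies $\one{F(x)>0}=f_k(x)$. Thus, if either rule learns $f$, then for every $\mu$ some $F\in\mathcal F$ satisfies
\[
\mu\big\{x:\one{F(x)>0}\ne f_k(x)\big\}\le1/3.
\]
By the minimax theorem, there is a distribution on $\mathcal F$ under which $\one{F(x)>0}$ is wrong with probability at most $1/3$ at every $x$. Draw $J=18k+1$ networks from it independently. By Hoeffding's inequality, their majority vote is wrong at a given $x$ with probability at most $e^{-J/18}<2^{-k}$. So some $F_1,\dots,F_J\in\mathcal F$ have majority vote $f_k$ on all of $[2^k]$.

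Apply Proposition~\ref{prop:down} to each $F_i$ with $U=1$. It shows that, given polynomial advice, $f_k(x)$ is the majority of $J$ nonadaptive queries to the fixed language $\{g>0\}\in\CP{d+1}$. Fortnow and Reingold \cite{FR96} proved that $\mathsf{PP}$ is closed under polynomial-time truth-table reductions, and their proof holds relative to any oracle. Hence $f\in\CP{d+1}/\poly$.
\end{proof}

\section{The Depth Needed for Simple Neural Programs}

An SNP \cite[Section 2]{CS24} has nonnegative integer variables. Its statements are assignments, additions, subtractions with nonnegative result, multiplications by constants, comparisons, conditional assignments, a final \texttt{return}, and \texttt{for} loops whose bodies do not change the counter or the endpoint. All constants, and all values reached on inputs in $[N]$, are at most $B\ge N$. In this section the exponents in $|\tP|^{O(1)}$ are absolute constants.

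A \emph{configuration} of $\tP$ records the current position in the program and the values of the variables. It takes $O(V\ln B+\ln L)$ bits and determines the next configuration. Since $\tP$ halts, no configuration occurs twice in a run. So the number of steps is at most some $T\ge2$ with $\ln T=O(V\ln B+\ln L)$. The next theorem uses the recursive subdivision of a computation due to Savitch \cite{Sav70} and Nepomnja\v{s}\v{c}i\u{\i} \cite{Nep70}.

\begin{theorem}\label{thm:tradeoff}
If $\tP$ takes at most $T\ge2$ steps on every input in $[N]$, then for every $d\ge1$,
\[
\DL_d(\tP)\le d\,T^{3/d}\,|\tP|^{O(1)}.
\]
For $d\ge\log_2T$ we have $\DL_d(\tP)\le|\tP|^{O(1)}$, and $\widehat f_d$ has expected error at most $|\tP|^{O(1)}/n$.
\end{theorem}

\begin{proof}
Let $\Phi$ be a circuit of size $|\tP|^{O(1)}$ that advances a configuration by one step and fixes halted configurations. It acts on all bit strings of the relevant length. Put $J=\lceil T^{1/d}\rceil$, and let $\Psi_l$ be the $J^{l-1}$-fold iterate of $\Phi$. For $1\le l\le d$, let $Y_l$ consist of the tuples $(x',c_0,\dots,c_J)$, where $x'\in[N]$ and the $c_i$ are such bit strings. We arrange that
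\begin{equation}\label{eq:chain}
h_l(x',c)=\one{x'=x}\;\one{c_i=\Psi_l(c_{i-1})\text{ for }1\le i\le J}.
\end{equation}
For $l=1$, let $Y_0$ be a point, and take $\kappa_1=x'+N\cdot\one{c_i\ne\Phi(c_{i-1})\text{ for some }i}$. For $2\le l\le d$, take
\[
\kappa_l\big((x',c),(x'',c')\big)=\one{x''=x'}\Big(\one{c'_0=c_0}+\sum_{i=1}^J\one{c'_0=c_{i-1},\ c'_J\ne c_i}\Big).
\]
Suppose that \eqref{eq:chain} holds for $l-1$. Then for each value of $c_0'$, exactly one point $(x'',c')$ has $h_{l-1}=1$, and it satisfies $x''=x$ and $c'_J=\Psi_l(c'_0)$. Therefore
\[
p_l(x',c)=\one{x'=x}\big(1+\#\{i:c_i\ne\Psi_l(c_{i-1})\}\big),
\]
which proves \eqref{eq:chain} for $l$. Finally, let $\kappa_{d+1}(*,(x',c))$ be the value of the return variable in $c_J$ if $c_0$ is the initial configuration for $x'$, and $0$ otherwise. Since $J^d\ge T$, the output is $\tP(x)$.

The kernels have circuits of size $J|\tP|^{O(1)}$, and $J\le2T^{1/d}$, so Proposition~\ref{prop:circuit} gives the first claim. For the second, we may decrease $T$ until $\ln T=O(V\ln B+\ln L)$, and use a network of depth $\lceil\log_2T\rceil\le d$. Lemma~\ref{lem:occam} then bounds the error.
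\end{proof}

There is a converse. Together with Theorem~\ref{thm:tradeoff}, it shows that a nonnegative family has SNPs of polynomial size exactly when it has networks whose depth and description length are both polynomial.

\begin{proposition}\label{prop:back}
Let $F$ have depth $d$ and $\DL(F)\le s$, and suppose that $0\le F\le U$ on $[N]$, where $U\ge1$. Then $F$ agrees on $[N]$ with an SNP for which $L$ and $V$ are bounded by absolute constants and $\ln B\le\poly(s+d+\ln N+\ln U)$.
\end{proposition}

\begin{proof}
Any symbol of the full string can be found from a shortest description in polynomial time. The vector of values in any layer has bit length $2^{O(s)}\ln N$. Multiplication and iterated addition of integers are computable in logarithmic space \cite{Vol99}, and hence so is the map from the full string and one layer's vector to the next layer's vector. Compose these $d+1$ maps, recomputing each intermediate bit whenever it is needed. Each map uses space $O(s+\ln N)$, so a fixed Turing machine computes $F(x)$ from $x$ and the description in space $\poly(s+d+\ln N+\ln U)$. Apply Lemma~\ref{lem:TM}.
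\end{proof}

\begin{theorem}\label{thm:pspace}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\CH=\PSPACE$.
\item[(ii)] There is $d$ such that $\DL_d(\tP)\le|\tP|^{O(1)}$ for every SNP $\tP$.
\item[(iii)] There is $d$ such that $\widehat f_d$ has expected error at most $|\tP|^{O(1)}/n$ for every SNP $\tP$, every $\mu$ and every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Since $\PSPACE$ has a complete problem, $\PSPACE=\CP d$ for some $d\ge1$. Let $a$ consist of the text of $\tP$ and of $\lceil\log_2B\rceil$ in unary, so that $|a|\le|\tP|^{O(1)}$. Consider the map $(a,x)\mapsto\tP(x)$, with value $0$ if $a$ is malformed or the stated bound is exceeded. It is computable in polynomial space and has polynomially many output bits. Its bits therefore form a language in $\CP d$, and the map lies in $\G d$. Proposition~\ref{prop:up} gives (ii).

Lemma~\ref{lem:occam} shows that (ii) implies (iii).

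Assume (iii), and let $f$ be the indicator of the true quantified Boolean formulas. By Lemma~\ref{lem:TM}, $f_k$ is computed by an SNP with $|\tP|\le\poly(k)$. So $\widehat f_d$ learns $f$, and $f\in\CP{d+1}/\poly$ by Theorem~\ref{thm:learn}(c). Lemma~\ref{lem:KL}(a) gives (i).
\end{proof}

\section{Examples}\label{sec:examples}

For the number-theoretic examples of \cite{CS24}, linear towers of bounded dimension give bounds of the right order. We need one lower bound. Suppose that $f:[N]\to\{0,1\}$ changes value $J\ge1$ times as $x$ runs from $1$ to $N$. Then
\begin{equation}\label{eq:pieces}
\DL_d(f)\ge(\log_2J)/d.
\end{equation}
Indeed, the changes alternate in sign, so a network that agrees with $f$ has at least $J$ affine pieces as a function of a real $x$. A hidden layer of width $w$ multiplies the number of pieces by at most $w+1$, and $w+1\le2^{\DL(F)}$ by Lemma~\ref{lem:read}.

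In the linear towers below, all signs are positive. We omit coordinates of side length $1$, and we leave it implicit that each range is shifted to start at $0$.

\begin{example}[Prime numbers]
Let $f$ be the indicator of the primes. Take
\[
Y_0=\{0,\dots,N\}^4,\qquad Y_1=\{(i,j):1\le i\le N,\ 2\le j\le N+1\},
\]
and let $Y_2$ be a point. For $(u,u',v,v')\in Y_0$, let $\mathcal E_1$ be the system
\[
u+u'=i-1,\qquad v+v'=j-1.
\]
Take $\kappa_2\equiv\kappa_3\equiv1$. Then $p_1(i,j)=ij$, so $p_2$ is the number $\tau'(x)$ of divisors of $x$ other than $1$. The output is $\one{\tau'(x)=1}=f(x)$. This tower is $(5,N+1)$-linear. By Proposition~\ref{prop:linear}, \eqref{eq:pieces} and Chebyshev's lower bound for the number of primes,
\[
\DL_d(f)=\Theta(\ln N)\qquad\text{for every fixed }d\ge2.
\]
Thus $\widehat f_2$ has expected error $O((\ln N)/n)$. Under the uniform distribution, this is much smaller than the density of the primes once $n\gg(\ln N)^2$.

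For one hidden layer, move the pairs $(i,j)$ down to $Y_0$, put $Y_1=[N]$ and $\kappa_2\equiv1$, and take
\[
\kappa_1\big(x',(i,j)\big)=N\cdot\one{ij=x'}+(x'-N)\cdot\one{(i,j)=(1,2)}.
\]
Then $p_1(x')=x'+N(\tau'(x')-1)$, and the output is again $f(x)$. Multiplication of $k$-bit integers has circuits of size $k^{1+o(1)}$ \cite{SS71}. So Proposition~\ref{prop:circuit} gives $\DL_1(f)\le(\ln N)^{2+o(1)}$.
\end{example}

\begin{example}[Sums of two squares]
Let $f$ be the indicator of the sums of two squares, and let $Y_1=\{(i,j):0\le i,j\le N\}$. The box $Y_0$ has a bit $t$, coordinates $w,u,u',v,v'\in\{0,\dots,N\}$, and four slack coordinates in $\{0,\dots,2N\}$. Impose
\[
|w-i|\le Nt,\qquad|w-j|\le N(1-t),\qquad u+u'=v+v'=w-1,
\]
where the slack coordinates turn the four linear inequalities into equations. For $t=0$ we must have $w=i$, and there are $i^2$ solutions. For $t=1$ there are $j^2$. With $\kappa_2\equiv1$, this tower of height one outputs the number $r(x)$ of representations $x=i^2+j^2$. Duplicating the output row of its network and adding one layer gives $\sigma(r)-\sigma(r-1)=f$.

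Any two consecutive positive squares are separated by a number congruent to $3$ modulo $4$, so $f$ changes value at least $\sqrt N-2$ times. Hence $\DL_d(f)=\Theta(\ln N)$ for every fixed $d\ge2$, and $\widehat f_2$ again has expected error $O((\ln N)/n)$.
\end{example}

\begin{example}[Targets believed to be intractable]
The class $\G1$ contains every function computable in polynomial time with a $\#\mathsf P$ oracle. This includes satisfiability of the formula encoded by $x$ and the permanent of the matrix encoded by $x$. By Toda's theorem \cite{Tod91}, it also includes every language in the polynomial hierarchy. For each such target and every $\mu$, the MDL interpolator with one hidden layer has expected error $(\ln N)^{O(1)}/n$.
\end{example}

\section{Discussion}

Under the description length of \cite{CS24}, a hidden layer corresponds to an exponentially long sum followed by a test. A step of an algorithm is a much smaller unit. As far as polynomial sample sizes are concerned, additional depth helps only on targets that are not computable efficiently even with a $\#\mathsf P$ oracle. The generalization of the MDL network on tasks such as primality therefore does not depend on its freedom to be deep.

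\paragraph{Limitations}
Our networks are very wide, and we give no efficient way to find or to evaluate the minimizer. Evaluation from a description is already $\#\mathsf P$-hard at depth one, since the constructions above run in polynomial time. The characterizations are unconditional, but the superpolynomial separations between depths are not: Corollary~\ref{cor:hierarchy} and Theorem~\ref{thm:pspace} show that they are equivalent to open problems in complexity theory. For exact interpolation, Theorem~\ref{thm:learn} only places the learnable binary families between those in $\G d/\poly$ and those in $\CP{d+1}/\poly$.

Two quantitative questions remain. We do not know whether $S^2\ln S$ in Corollary~\ref{cor:circuit} can be lowered to $S^{1+o(1)}$. We also do not know the order of $\DL_1$ for the primes, which lies between a constant multiple of $\ln N$ and $(\ln N)^{2+o(1)}$.

\appendix

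\section{Auxiliary Results}

The first lemma is the classical simulation of space-bounded machines by bounded recursion \cite{Rit63}, adapted to SNPs.

\begin{lemma}\label{lem:TM}
Fix a one-tape Turing machine. Suppose that for some string $a$ and every $x\in[2^k]$, it halts on $(a,x)$ with a nonnegative integer output, using at most $S\ge|a|+k+2$ cells. Then the output, as a function of $x$, is computed by an SNP for which $L$ and $V$ depend only on the machine and $\ln B=O(S)$.
\end{lemma}

\begin{proof}
Number the tape symbols $0,\dots,q-1$, with $0$ for the blank. Store the state and the scanned symbol in two variables. Store the two halves of the tape as integers in base $q$, with the least significant digit next to the head. Pushing a symbol $t$ is the operation $u\leftarrow qu+t$. To pop a symbol, compute
\[
\lfloor u/q\rfloor=\#\{0\le i\le u:qi\le u\}-1
\]
with one \texttt{for} loop, and obtain the remainder by subtraction.

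One step of the machine then takes a fixed number of statements. Find the transition by comparisons and conditional assignments, compute the results of both head moves, and select the correct one, leaving a halted configuration unchanged. Place this step inside a loop of length $2^{O(S)}$, which exceeds the number of configurations. The string $a$ is the initial value of one half of the tape. An initial loop moves the binary digits of $x$ onto the other half, and a final loop converts the output to an integer, using the same push and pop operations in bases $2$ and $q$. All values and constants are $2^{O(S)}$.
\end{proof}

The second lemma uses the self-reduction argument of Karp and Lipton \cite{KL80}.

\begin{lemma}\label{lem:KL}
\begin{enumerate}
\item[(a)] If the language of true quantified Boolean formulas lies in $\CP j/\poly$, then $\PSPACE=\CP{j+2}$.
\item[(b)] If $\G{d+1}/\poly=\G d/\poly$, then $\CH=\CP{d+3}$.
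\end{enumerate}
\end{lemma}

\begin{proof}
(a) Encode formulas so that fixing a variable does not increase their length. Given a formula of length $k$, guess advice for all lengths up to $k$. Check, universally over formulas of these lengths, that the advised answer is correct if the formula has no quantifier, and is otherwise consistent with the advised answers for the two values of the first quantified variable. By induction on the number of quantifiers, the advice passes exactly when all its answers are correct. Accept if it passes and declares the input true. This is a $\Sigma_2$ computation with an oracle in $\CP j$, so it lies in $\CP{j+2}$. The language is $\PSPACE$-complete.

(b) If $\G j\subseteq\G d/\poly$, then $\CP{j+1}\subseteq\CP{d+1}/\poly$, and hence $\G{j+1}\subseteq\G{d+1}/\poly=\G d/\poly$. By induction, $\G j\subseteq\G d/\poly$ for all $j$.

Now take $g\in\G j$. Expand it by Lemma~\ref{lem:normal} into functions $g_j=g,g_{j-1},\dots,g_0$ with polynomial-time kernels $\kappa^{(i)}$, where $\kappa^{(0)}$ is the summand of $g_0$. Let $Z(i,u,w)$ be the part of the sum for $g_i(u)$ in which $z$ begins with the string $w$. Then $Z\in\G j$, and $Z$ is determined by the relations
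\[
Z(i,u,w)=Z(i,u,w0)+Z(i,u,w1)
\]
for proper prefixes $w$, together with
\[
Z(i,u,z)=\kappa^{(i)}(u,z)\,\one{Z(i-1,(u,z),\emptyset)=1}
\]
for complete strings $z$, where the indicator is omitted if $i=0$. Starting from a given $(j,u,\emptyset)$, these relations reach a set of arguments of polynomial length that can be recognized in polynomial time.

Since $Z\in\G d/\poly$, we can decide whether $g(u)>0$ as follows. Guess the advice for $Z$, check universally that the advised values satisfy all these relations, and test whether $Z(j,u,\emptyset)>0$. The advised values can be computed with an oracle in $\CP{d+1}$. So $\{u:g(u)>0\}\in\CP{d+3}$.
\end{proof}

\end{document}
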